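# The Exact Price of Confidence-Free Mean Estimation with Unknown Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-Gaussian mean estimators for heavy-tailed data are usually tuned to one failure probability $\delta$. Devroye, Lerasle, Lugosi and Oliveira showed that one estimator can serve all confidence levels when the standard deviation is known up to a factor $R$. Their sub-Gaussian constant is $O(R)$, and they proved that it must diverge with $R$. We determine this price exactly. For every $R>1$ and in every dimension, the optimal coefficient of $\sqrt{\|\Sigma\|\log(1/\delta)/n}$ is
$$
\mathcal L(R)=\frac{R^2-1}{\sqrt{R^2\log R^2-R^2+1}} .
$$
This function starts at $\sqrt2$ and grows like $R/\sqrt{2\log R}$, so the linear dependence on $R$ is suboptimal. Our estimator is a weighted average whose weights solve a convex program on pairwise differences of the samples. Its only input is an upper bound on the variance, and its error bound is dimension-free. On the real line we also find the optimal trade-off between typical error and tail error, up to absolute constants.

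## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with mean $\mu$ and covariance $\Sigma$, and write $\sigma^2=\|\Sigma\|$. An estimator $\hat\mu$ is sub-Gaussian at level $\delta$ if, with probability at least $1-\delta$,
$$
\|\hat\mu-\mu\|\le L\,\sigma\sqrt{\frac{\log(1/\delta)}{n}}+C\sqrt{\frac{\operatorname{tr}\Sigma}{n}} . \tag{1}
$$
The sample mean of Gaussian data satisfies (1) with $L=\sqrt2$ at all levels together. Other estimators satisfy (1) under a finite variance alone [4, 14, 15], but they take $\delta$ as an input. We call an estimator *confidence-free* if it satisfies (1) for every $\delta\ge e^{-cn}$, where $c>0$ is a constant. Such estimators are also called multiple-$\delta$ estimators.

Confidence-free estimation needs some information about the distribution. Suppose that $d=1$ and that $\sigma$ is known to lie in $[\bar\sigma/R,\bar\sigma]$. Devroye, Lerasle, Lugosi and Oliveira [9] constructed a confidence-free estimator with $L=O(R)$ and proved that no constant works for all $R$. They also asked which classes of distributions allow the Gaussian constant $\sqrt2$. To our knowledge, $O(R)$ has remained the best upper bound, and the optimal constant has not been found for any $R>1$. We study the following question.

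**If the scale of the noise is known only up to a factor $R$, what is the smallest sub-Gaussian constant that one estimator can achieve at all confidence levels?**

The usual construction intersects confidence intervals built at different levels. Their widths are proportional to $\bar\sigma$, which costs a full factor $R$. A sharp estimator must therefore have smaller error than these intervals certify. It must also choose from the data how much to discount large observations, and this choice must not affect the leading constant.

We measure the noise by weighted differences $X_i-X_j$, which do not involve $\mu$. We then lower the weights as little as possible until the measured noise is at most $\bar\sigma$. Our contributions are as follows.

- We give an estimator that uses only $\bar\sigma$ and satisfies (1) with $L$ arbitrarily close to $\mathcal L(\bar\sigma/\sigma)$, for every $\sigma<\bar\sigma$ and in every dimension (Theorem 4.1).
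- We prove a matching finite-sample lower bound for every covariance matrix (Theorem 4.2). Hence the optimal constant is exactly $\mathcal L(R)$ (Corollary 4.3).
- For $d=1$ we determine how far the price can be postponed to smaller $\delta$ by accepting a larger typical error (Theorem 4.4). This includes the case $R=\infty$.

## 2 Related Work

**Estimation at One Confidence Level.** On the line, Catoni [4] obtained $L=\sqrt2+o(1)$ with known variance, and Lee and Valiant [14] did so with unknown variance. Lugosi and Mendelson [15] obtained (1) in $\mathbb R^d$ with absolute constants, and Hopkins [12] gave a polynomial-time algorithm. Catoni and Giulini [5] and Gupta, Hopkins and Price [11] studied explicit multivariate constants. A recent paper [19] treats estimated scales, and reports that Lee, Mathashery, Valiant and Wang have announced the sharp constant in small fixed dimension. Our subject is the additional cost of knowing neither $\delta$ nor $\sigma$.

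**Estimation at All Confidence Levels.** The closest work is [9]. Its impossibility proof compares two Poisson laws and, when its constants are tracked, already points to the order $R/\sqrt{\log R}$. Our lower bound refines that argument to obtain the exact constant. The main new result is the matching upper bound. Lepski-type adaptation in $\mathbb R^d$ appears in [8]. Hammouda, Minsker and Ndaoud [18] study the related question of when confidence intervals of sub-Gaussian length exist.

**Reweighting and Exponential Inequalities.** Reweighting a sample to bound its covariance is standard in robust statistics, and was applied to heavy tails in [10, 13]. Our objective is an unnormalized empirical likelihood [16]. The optimality inequality that we use is that of reverse information projections onto log-convex sets [6]. Scalar inequalities of the form in Lemma 5.1 are due to Delyon [7] and Bercu and Touati [3]. Our uniform bound is related to the PAC-Bayesian method of [5]. It uses Bargmann's inequality [2] and complex Gaussian rounding, as in work on permanents [1, 17]. We prove each of these facts in the form needed.

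## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. Logarithms are natural. Ratios of vectors are taken coordinatewise. For $z>0$ let
$$
h(z)=z\log z-z+1,\qquad J(z)=\int_0^1\frac{1-t}{1-t+tz}\,dt .
$$
Taylor's formula gives $h(z)=(z-1)^2J(z)$. Thus $\mathcal L(R)^2=1/J(R^2)$, and $\mathcal L$ is continuous and increasing on $[1,\infty)$ with $\mathcal L(1)=\sqrt2$. Appendix A shows that
$$
\frac{R^2}{2\log(eR)}\le \mathcal L(R)^2\le\frac{2R^2}{\log(eR)} . \tag{2}
$$

**Assumption 3.1.** The vectors $X_1,\dots,X_n\in\mathbb R^d$ are i.i.d. with mean $\mu$ and finite covariance $\Sigma\ne0$. We put $\sigma^2=\|\Sigma\|$ and $x_i=X_i-\mu$.

**Remark:** No higher moment, symmetry or density is assumed.

**Settings.** For $R>1$, let $\mathcal P(\bar\sigma,R)$ be the class of such distributions with $\bar\sigma/R\le\sigma\le\bar\sigma$. We call $L$ *attainable* if there are constants $C,c>0$, depending only on $L$ and $R$, with the following property. For all $n$ and $d$, a single estimator satisfies (1) for every distribution in $\mathcal P(\bar\sigma,R)$ and every $\delta\in[e^{-cn},1)$.

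**Additional Notations.** For $w\in(0,\infty)^n$ define
$$
m(w)=\frac1n\sum_iw_i,\qquad \mu(w)=\frac{\sum_iw_iX_i}{\sum_iw_i},\qquad M(w)=\frac1n\sum_iw_ix_ix_i^\top,
$$
$$
S(w)=\frac1{2n^2}\sum_{i,j}w_iw_j(X_i-X_j)(X_i-X_j)^\top,\qquad \Phi(w)=\frac1n\sum_i\varphi(w_i),
$$
where $\varphi(t)=t-1-\log t$. Expanding the double sum gives
$$
S(w)=m(w)M(w)-m(w)^2(\mu(w)-\mu)(\mu(w)-\mu)^\top . \tag{3}
$$
The function $\varphi$ is convex, and $\varphi(t)\ge(1-t)^2/2$ on $(0,1]$. Hence
$$
m(w)\ge1-\sqrt{2\Phi(w)}\qquad\text{for }w\in(0,1]^n. \tag{4}
$$

## 4 Algorithm and Main Results

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** A fixed truncation threshold suits only one confidence level. A threshold chosen from the data makes the weights depend on each other and on the observations that they multiply. In $\mathbb R^d$ the choice involves a whole matrix, and a union bound over matrices would cost order $d^2$.

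**Algorithm Design.** For a level $\theta>0$ define
$$
w^\theta=\arg\min\big\{\Phi(w):\ w\in(0,\infty)^n,\ S(w)\preceq\theta^2I\big\}. \tag{5}
$$
This program is convex in the variables $\omega_i=\log w_i$. Indeed, for every vector $e$, the quantity $e^\top S(w)e$ is a nonnegative combination of the functions $\exp(\omega_i+\omega_j)$. The feasible set is closed and nonempty, and the objective is strictly convex and coercive in $\omega$. So $w^\theta$ exists and is unique. Lowering a weight preserves feasibility, and therefore $w^\theta\in(0,1]^n$.

> **Algorithm 1: Pairwise Reweighted Mean**
>
> **Input:** $X_1,\dots,X_n$ and $\bar\sigma>0$.
>
> 1. Set $\theta=\bar\sigma$.
> 2. While $m(w^\theta)<4/5$, double $\theta$.
> 3. Return $\hat\mu=\mu(w^\theta)$.

The loop ends because all weights equal $1$ once $\theta^2$ exceeds the norm of the sample covariance. The analysis needs the loop only when $\operatorname{tr}\Sigma/\sigma^2$ is at least of order $n$.

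### 4.2 The Optimal Constant

**Theorem 4.1.** *Under Assumption 3.1, let $R=\bar\sigma/\sigma>1$ and $0<\eta\le\min\{1,R-1\}$. For every $\delta\in(0,1)$ with $\log(1/\delta)\le\eta^2n/100$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$
\|\hat\mu-\mu\|\le\mathcal L(R)\left((1+\eta)\,\sigma\sqrt{\frac{\log(1/\delta)}n}+\frac{150}{\eta^2}\sqrt{\frac{\operatorname{tr}\Sigma}n}\right).
$$

**Remark:** The algorithm does not use $\delta$, $\eta$, $\operatorname{tr}\Sigma$ or a lower bound on $\sigma$. Fix $R$ and suppose that $\operatorname{tr}\Sigma/\sigma^2\ll\log(1/\delta)\ll n$. Letting $\eta\to0$ slowly gives the radius $(1+o(1))\mathcal L(R)\sigma\sqrt{\log(1/\delta)/n}$.

**Theorem 4.2.** *Let $\Sigma\succeq0$ have largest eigenvalue $\sigma^2>0$ with unit eigenvector $e$. Let $R>1$ and $\Sigma'=\Sigma+(R^2-1)\sigma^2ee^\top$. Suppose that a possibly randomized estimator $\hat\mu$ has error at most $r_0$ with probability at least $1/2$ under every distribution with covariance $\Sigma'$. Then for every $\delta\in(0,1/4)$ there is a distribution with covariance $\Sigma$ under which, with probability greater than $\delta$,*
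$$
\|\hat\mu-\mu\|\ge\mathcal L(R)\,\sigma\sqrt{\frac{\log(1/(4\delta))}n}-\frac{2R\sigma}{\sqrt n}-r_0 .
$$

**Remark:** The sample mean meets the hypothesis with $r_0=\sqrt{2\operatorname{tr}\Sigma'/n}$. Every estimator with typical error of this order therefore pays $\mathcal L(R)$. In this sense Algorithm 1 has the best leading constant for all $\sigma<\bar\sigma$ simultaneously.

**Corollary 4.3.** *For every $R>1$, the infimum of the attainable constants on $\mathcal P(\bar\sigma,R)$ is $\mathcal L(R)$. The same holds in each fixed dimension.*

**Remark:** For example, $\mathcal L(2)\approx1.88$, $\mathcal L(10)\approx5.21$ and $\mathcal L(100)\approx34.9$. The paper [9] uses the radius $L\sigma\sqrt{(1+\log(1/\delta))/n}$. In that normalization, Theorem 4.1 with input $2\bar\sigma$ and $\eta=1$ gives $L=O(R/\sqrt{\log(eR)})$ for all $\delta\ge e^{-n/100}$. Theorem 4.2 shows that this order is optimal as $n\to\infty$.

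**Table 1: Comparison of sub-Gaussian mean estimators under finite variance.**

| Method | Uses $\delta$ | Scale information | Dimension | Coefficient $L$ |
|---|---|---|---|---|
| Catoni [4] | Yes | $\sigma$ | $1$ | $\sqrt2+o(1)$ |
| Lee and Valiant [14] | Yes | None | $1$ | $\sqrt2+o(1)$ |
| Lugosi and Mendelson [15] | Yes | None | Any | $O(1)$ |
| Devroye et al. [9] | No | $\sigma$ up to a factor $R$ | $1$ | $O(R)$ |
| This work | No | $\sigma$ up to a factor $R$ | Any | Any $L>\mathcal L(R)$, optimal |

### 4.3 The Trade-off between Confidence Levels

Let $d=1$ and $1<R\le\infty$. For an estimator $\hat\mu$, let $Q(u)$ be the smallest $t$ such that
$$
\Pr\big(|\hat\mu-\mu|>t\sigma/\sqrt n\big)\le e^{-u}\quad\text{throughout }\mathcal P(\bar\sigma,R).
$$
For an integer $k\ge1$ define
$$
\Psi_k(u)=\min\left\{\sqrt k\,e^{u/k},\ R\sqrt{k+\frac{u}{\log(eR)}}\right\}.
$$
The second entry is omitted when $R=\infty$.

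**Theorem 4.4.**

*(a) Every estimator with $Q(1)\le\sqrt k$ has $Q(u)\ge\Psi_k(u/144)$ for all $u>144k$.*

*(b) For every $k\le n$, there is an estimator with $Q(u)\le610\,\Psi_k(4u)$ for all $1\le u\le n/200$.*

**Remark:** An estimator with typical error $\sigma\sqrt{k/n}$ can keep this error until $\log(1/\delta)$ reaches order $k$. Its error then grows as a power of $1/\delta$. Once $\log(1/\delta)$ reaches order $k\log(eR)$, it pays the full price. When $R=\infty$ the polynomial growth never stops, so even a uniform sub-exponential tail is impossible.

## 5 Theoretical Analysis

We first bound a weighted sum of logarithms by an expression that contains no weights. We then control that expression uniformly. Full proofs are in Appendices A to E.

### 5.1 Removing the Data-Dependent Weights

The function $\mathcal L$ enters through a scalar inequality.

**Lemma 5.1.** *For every $R>1$ there are $a\in(0,1/6]$ and $b>1/4$ such that $4(aR^2+b)=\mathcal L(R)^2$ and*
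$$
y-ay^2\le\log(1+y+by^2)\qquad\text{for all }y\in\mathbb R .
$$

Given $b>1/4$, $\tau>0$ and $v\in\mathbb R^d$, define
$$
A_i=1+\langle v,x_i\rangle+b\langle v,x_i\rangle^2>0,
$$
$$
D_\tau(v)=\max_{\Gamma\succeq0}\left\{\frac1n\sum_i\log(A_i+x_i^\top\Gamma x_i)-\tau^2\operatorname{tr}\Gamma\right\}.
$$
The maximum exists because the objective tends to $-\infty$ as $\operatorname{tr}\Gamma\to\infty$. The next lemma holds for every realization of the sample.

**Lemma 5.2.**

*(a) There is $t\in(0,1]^n$ with $M(t/A)\preceq\tau^2I$ and $\frac1n\sum_i\log A_i+\Phi(t)=D_\tau(v)$.*

*(b) If $\tau(1+\tau\|v\|)\le\theta$, then*
$$
\frac1n\sum_iw_i^\theta\log A_i+\Phi(w^\theta)\le D_\tau(v).
$$

### 5.2 Uniform Concentration and Proof Sketch of Theorem 4.1

For $s\ge\sigma$, $\eta\in(0,1]$ and $\delta\in(0,1)$, put
$$
\tau^2=(1+\eta)s^2,\qquad \varepsilon=\frac1n\left(\log\frac1\delta+\frac{12\operatorname{tr}\Sigma}{\eta^2s^2}\right). \tag{6}
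$$

**Lemma 5.3.** *Fix $b>1/4$. With probability at least $1-\delta$,*
$$
D_\tau(v)\le b\tau^2\|v\|^2+\varepsilon\qquad\text{for all }v\in\mathbb R^d .
$$

The coefficient of $\log(1/\delta)$ in (6) is exactly $1$. Uniformity over $v$ and $\Gamma$ costs only the trace term. Chaining the three lemmas and choosing $v$ along the error vector gives the following bound.

**Lemma 5.4.** *Suppose that $\theta\ge(1+\eta)s$ and $\varepsilon\le\eta^2/50$. With probability at least $1-\delta$,*
$$
m(w^\theta)\ge\frac45\qquad\text{and}\qquad\|\mu(w^\theta)-\mu\|\le(1+\eta)\,\mathcal L(\theta/s)\,s\sqrt\varepsilon .
$$

When $\operatorname{tr}\Sigma/\sigma^2$ is small compared with $n$, Theorem 4.1 is the case $s=\sigma$. Otherwise the trace term dominates. We then take $s^2$ proportional to $\operatorname{tr}\Sigma/n$ and show that the error is $O(\mathcal L(R)s)$.

## 6 Conclusion

Knowing the noise scale only up to a factor $R$ raises the optimal confidence-free constant from $\sqrt2$ to exactly $\mathcal L(R)$. One reweighting procedure approaches this constant in every dimension.

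Our exact result concerns the coefficient of the confidence term. We have not optimized the coefficient of $\sqrt{\operatorname{tr}\Sigma/n}$, which in our bound also carries the factor $\mathcal L(R)$. We also analyze the exact minimizer of (5), and leave fast approximate solvers to future work.

## Appendix A: Basic Inequalities

**Proof of (2).** The case $R=1$ is immediate, so let $\rho=R^2>1$. Since $h(\rho)=\int_1^\rho\log z\,dz$ and the logarithm is increasing and concave,
$$
\tfrac12(\rho-1)\log\rho\le h(\rho)\le(\rho-1)\log\rho. \tag{7}
$$
Put $x=\log\rho$. By (7), $\mathcal L(R)^2$ lies between $\rho(1-e^{-x})/x$ and twice this quantity. Now use
$$
\frac1{1+x}\le\frac{1-e^{-x}}x\le\frac2{2+x}\qquad\text{and}\qquad 2+x=2\log(eR).\qquad\square
$$

**Proof of Lemma 5.1.** Let $\rho=R^2$ and $g_t(z)=1-t+tz$. Define
$$
a=\frac1{4J(\rho)^2}\int_0^1\frac{t(1-t)}{g_t(\rho)^2}\,dt,\qquad b=\frac1{4J(\rho)^2}\int_0^1\frac{(1-t)^2}{g_t(\rho)^2}\,dt .
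$$
Both numbers are positive. For $z>0$, Cauchy–Schwarz gives
$$
J(\rho)^2\le J(z)\int_0^1\frac{(1-t)g_t(z)}{g_t(\rho)^2}\,dt=4J(z)J(\rho)^2(az+b),
$$
with equality at $z=\rho$. Therefore
$$
4(az+b)\ge1/J(z)\quad\text{for all }z>0,\qquad 4(a\rho+b)=\mathcal L(R)^2. \tag{8}
$$

Fix $y$ and set $z=e^{y-ay^2}$, so that $z-1=z(y-ay^2)-h(z)$. Then
$$
z-1-y-by^2=(z-1)y-(az+b)y^2-h(z)\le\frac{(z-1)^2}{4(az+b)}-(z-1)^2J(z)\le0 .
$$
This is the required inequality. It also shows that $1+y+by^2>0$ for all $y$, so $b>1/4$.

Finally, Jensen's inequality for the density $2(1-t)$ gives $1/J(\rho)\le2(2+\rho)/3$. At $z=1$, (8) gives $4(a+b)\ge2$. Subtracting yields $4a(\rho-1)\le2(\rho-1)/3$, so $a\le1/6$. $\square$

**Lemma A.1 (Bargmann [2]).** *Let $\xi\in\mathbb C^N$ have independent circularly symmetric complex Gaussian coordinates with $\mathbb E|\xi_l|^2=1/\beta$. For every polynomial $P\in\mathbb C[\zeta_1,\dots,\zeta_N]$ and every $\zeta\in\mathbb C^N$,*
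$$
|P(\zeta)|^2\le e^{\beta\|\zeta\|^2}\,\mathbb E|P(\xi)|^2 .
$$

**Proof.** Write $P(\zeta)=\sum_\alpha c_\alpha\zeta^\alpha$. Distinct monomials in $\xi$ are orthogonal, so $\mathbb E|P(\xi)|^2=\sum_\alpha|c_\alpha|^2\alpha!\,\beta^{-|\alpha|}$. Apply Cauchy–Schwarz together with $\sum_\alpha\beta^{|\alpha|}|\zeta^\alpha|^2/\alpha!=e^{\beta\|\zeta\|^2}$. $\square$

## Appendix B: Proofs of Section 5

### B.1 Proof of Lemma 5.2

**Part (a).** Let $\Gamma$ attain $D_\tau(v)$, and set $t_i=A_i/(A_i+x_i^\top\Gamma x_i)\in(0,1]$. The gradient of the objective at $\Gamma$ is $M(t/A)-\tau^2I$.

Optimality in positive semidefinite directions gives $M(t/A)\preceq\tau^2I$. Optimality under rescaling of $\Gamma$ gives
$$
\tau^2\operatorname{tr}\Gamma=\operatorname{tr}\big(\Gamma M(t/A)\big)=\frac1n\sum_i(1-t_i).
$$
Hence
$$
D_\tau(v)=\frac1n\sum_i(\log A_i-\log t_i+t_i-1)=\frac1n\sum_i\log A_i+\Phi(t).
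$$

**Part (b).** We first check that $z=t/A$ is feasible in (5). Using $A_i\ge1+\langle v,x_i\rangle$ and Cauchy–Schwarz,
$$
1\ge\frac1n\sum_iz_iA_i\ge m(z)-\sqrt{m(z)\,v^\top M(z)v}\ge m(z)-\tau\|v\|\sqrt{m(z)} .
$$
This implies $\sqrt{m(z)}\le1+\tau\|v\|$. By (3),
$$
S(z)\preceq m(z)M(z)\preceq\tau^2(1+\tau\|v\|)^2I\preceq\theta^2I .
$$

Write $w=w^\theta$. Since (5) is convex in $\log w$, first-order optimality gives $\sum_i(w_i-1)(\log z_i-\log w_i)\ge0$. Substituting $z_i=t_i/A_i$, we obtain
$$
\sum_i(w_i-1)\log A_i\le\sum_i(1-w_i)\log\frac{w_i}{t_i}.
$$
Since $w_i\log(t_i/w_i)\le t_i-w_i$, each term on the right is at most
$$
\log w_i-\log t_i+t_i-w_i=\varphi(t_i)-\varphi(w_i).
$$
Rearranging and applying part (a) completes the proof. $\square$

### B.2 Proof of Lemma 5.3

Set $q=\lceil3/\eta\rceil+1$ and $\beta=n(1+\eta/2)s^2$. Then
$$
q+1\le\frac6\eta,\qquad \frac{q}{q-1}\,\beta\le n\Big(1+\frac\eta3\Big)\Big(1+\frac\eta2\Big)s^2\le n\tau^2. \tag{9}
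$$

**Matrices of low rank.** For $\zeta=(\zeta_0,\dots,\zeta_q)\in(\mathbb C^d)^{q+1}$, define
$$
f_i(\zeta)=1-\frac1{4b}+\Big|\frac1{2\sqrt b}+\zeta_0^\top x_i\Big|^2+\sum_{j=1}^q|\zeta_j^\top x_i|^2,\qquad F(\zeta)=\prod_{i=1}^nf_i(\zeta).
$$
Because $b>1/4$, expanding the product writes $F$ as a finite sum of squared moduli of polynomials in $\zeta$. Let $\xi=(\xi_0,\dots,\xi_q)$ be Gaussian as in Lemma A.1 and independent of the sample. Applying that lemma to each summand gives
$$
F(\zeta)\le e^{\beta\|\zeta\|^2}Z\quad\text{for all }\zeta,\qquad\text{where }Z=\mathbb E_\xi F(\xi).
$$

Since $x_i$ is centered, $\mathbb Ef_i(\zeta)=1+\sum_{j=0}^q\zeta_j^*\Sigma\zeta_j$. Let $\lambda_1,\dots,\lambda_d\le s^2$ be the eigenvalues of $\Sigma$. Independence and Tonelli's theorem give
$$
\mathbb EZ\le\mathbb E_\xi\exp\Big(n\sum_{j=0}^q\xi_j^*\Sigma\xi_j\Big)=\prod_{l=1}^d\Big(1-\frac{n\lambda_l}\beta\Big)^{-(q+1)} .
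$$
For each $l$,
$$
-\log\Big(1-\frac{n\lambda_l}\beta\Big)\le\frac{n\lambda_l}{\beta-n\lambda_l}\le\frac{2\lambda_l}{\eta s^2}.
$$
Together with (9), this gives $\log\mathbb EZ\le12\operatorname{tr}\Sigma/(\eta^2s^2)$. By Markov's inequality, with probability at least $1-\delta$,
$$
\sum_i\log f_i(\zeta)\le\beta\|\zeta\|^2+n\varepsilon\qquad\text{for all }\zeta. \tag{10}
$$

**General matrices.** Fix a sample satisfying (10), a vector $v$ and a matrix $\Gamma\succeq0$. Let $g_1,\dots,g_q$ be independent standard complex Gaussian vectors, and take
$$
\zeta_0=\sqrt b\,v,\qquad\zeta_j=\frac{\Gamma^{1/2}g_j}{\sqrt{q-1}}\quad(1\le j\le q).
$$
Then $f_i(\zeta)$ has the law of $A_i+(x_i^\top\Gamma x_i)Y$, where $(q-1)Y\sim\mathrm{Gamma}(q,1)$. We have $\mathbb E[1/Y]=1$, so $\mathbb E\log Y\ge0$.

For $c\ge0$, the map $r\mapsto\log(A_i+ce^r)$ is convex and nondecreasing. Jensen's inequality therefore gives
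$$
\mathbb E_g\log f_i(\zeta)\ge\log(A_i+x_i^\top\Gamma x_i).
$$
Also $\mathbb E_g\|\zeta\|^2=b\|v\|^2+\frac q{q-1}\operatorname{tr}\Gamma$. Averaging (10) over $g$ and using (9), we get
$$
\frac1n\sum_i\log(A_i+x_i^\top\Gamma x_i)\le\tau^2\big(b\|v\|^2+\operatorname{tr}\Gamma\big)+\varepsilon .
$$
Since $v$ and $\Gamma$ were arbitrary, the lemma follows. $\square$

### B.3 Proof of Lemma 5.4

Take $a,b$ from Lemma 5.1 for the ratio $\theta/s$, and work on the event of Lemma 5.3. Write $w=w^\theta$, $m=m(w)$, $\nu=\mu(w)-\mu$ and $\Delta=\|\nu\|$.

If $\|v\|\le\eta/(4s)$, then
$$
\tau+\tau^2\|v\|\le(1+\eta/2)s+\eta s/2\le\theta .
$$
For every such $v$, Lemmas 5.1, 5.2(b) and 5.3 give
$$
m\langle v,\nu\rangle-a\,v^\top M(w)v+\Phi(w)\le(1+\eta)bs^2\|v\|^2+\varepsilon. \tag{11}
$$
Taking $v=0$ and using (4), we obtain $m\ge1-\sqrt{2\varepsilon}\ge1-\eta/5\ge4/5$.

If $\Delta\le s\sqrt{2\varepsilon}$, the error bound holds because $\mathcal L\ge\sqrt2$. Otherwise choose $v=2\varepsilon\nu/\Delta^2$. This choice is allowed, since
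$$
\|v\|=\frac{2\varepsilon}\Delta<\frac{\sqrt{2\varepsilon}}s\le\frac\eta{5s}.
$$
By (3) and feasibility, $M(w)\preceq(\theta^2/m)I+m\nu\nu^\top$. Substitute this into (11), drop $\Phi(w)\ge0$, and multiply by $\Delta^2/\varepsilon$. The result is
$$
(2m-1-4am\varepsilon)\,\Delta^2\le4\varepsilon\Big(\frac{a\theta^2}m+(1+\eta)bs^2\Big).
$$
Since $1/m\le1+\eta$, the right side is at most $(1+\eta)\mathcal L(\theta/s)^2s^2\varepsilon$. Since $a\le1/6$ and $m\le1$,
$$
2m-1-4am\varepsilon\ge1-\frac{2\eta}5-\frac\eta{75}\ge1-\frac\eta2\ge\frac1{1+\eta}.
$$
Hence $\Delta^2\le(1+\eta)^2\mathcal L(\theta/s)^2s^2\varepsilon$. $\square$

## Appendix C: Analysis of Algorithm 1

**Proof of Theorem 4.1.** Define
$$
s_0=\sqrt{\frac{1200\operatorname{tr}\Sigma}{\eta^4n}}\le\frac{35}{\eta^2}\sqrt{\frac{\operatorname{tr}\Sigma}n}.
$$
We distinguish three cases, which do not depend on the sample.

**Case $s_0\le\sigma$.** Take $s=\sigma$ in (6). Each of the two terms of $\varepsilon$ is at most $\eta^2/100$. By Lemma 5.4, with probability at least $1-\delta$ the algorithm stops at $\theta=\bar\sigma$ and
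$$
\|\hat\mu-\mu\|\le(1+\eta)\mathcal L(R)\left(\sigma\sqrt{\frac{\log(1/\delta)}n}+\frac{\sqrt{12}}\eta\sqrt{\frac{\operatorname{tr}\Sigma}n}\right).
$$
This implies the claim.

In the remaining two cases, use (6) with $s=s_0$ and with $1$ in place of $\eta$. Then $\tau^2=2s_0^2$ and $\varepsilon\le\eta^2/100+\eta^4/100\le1/50$.

**Case $s_0>\sigma$ and $\bar\sigma\ge2s_0$.** By Lemma 5.4, with probability at least $1-\delta$ the algorithm again stops at $\theta=\bar\sigma$. Its error is then at most
$$
\frac{2\,\mathcal L(\bar\sigma/s_0)\,s_0}{\sqrt{50}}\le\mathcal L(R)s_0,
$$
which implies the claim.

**Case $s_0>\sigma$ and $\bar\sigma<2s_0$.** Work on the event of Lemma 5.3 with $b=1$. Lemma 5.2(a) at $v=0$ gives $t\in(0,1]^n$ with
$$
M(t)\preceq2s_0^2I,\qquad\Phi(t)\le1/50 .
$$
By (4), $m(t)\ge4/5$. By (3), $t$ is feasible at every level $\theta\ge\sqrt2s_0$. At such a level $\Phi(w^\theta)\le\Phi(t)$, so $m(w^\theta)\ge4/5$. The algorithm therefore stops at a level $\theta\le2\sqrt2s_0$.

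Let $w$ be the final weights. By (3),
$$
\frac1n\sum_iw_i(X_i-\hat\mu)(X_i-\hat\mu)^\top=\frac{S(w)}{m(w)}\preceq10s_0^2I .
$$
Put $p_i=\min\{w_i,t_i\}$. Since $p_i\ge w_i+t_i-1$, we have $m(p)\ge3/5$. For any unit vector $e$ and every $i$,
$$
\langle e,\hat\mu-\mu\rangle=\langle e,x_i\rangle-\langle e,X_i-\hat\mu\rangle .
$$
The triangle inequality in the $\ell_2$ norm with weights $p_i/n$ gives
$$
\sqrt{3/5}\,\|\hat\mu-\mu\|\le(\sqrt2+\sqrt{10})s_0 .
$$
Thus the error is at most $6s_0\le210\,\eta^{-2}\sqrt{\operatorname{tr}\Sigma/n}$. Since $150\,\mathcal L(R)\ge150\sqrt2>210$, the proof is complete. $\square$

## Appendix D: The Lower Bound

### D.1 Proof of Theorem 4.2

As in [9], we compare two Poisson laws. Put
$$
\rho=R^2,\qquad U=\log\frac1{4\delta},\qquad\kappa=\frac{R\log\rho}{\sqrt{h(\rho)}} .
$$
By (7), $\mathcal L(R)\kappa=R(\rho-1)\log\rho/h(\rho)\le2R$. If $\sqrt U\le\kappa$, the claimed lower bound is nonpositive and there is nothing to prove. Otherwise define $\lambda>0$ by
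$$
\sqrt{\lambda h(\rho)}=\sqrt U-\kappa .
$$

Let $X=\sigma\sqrt{n/\lambda}\,Ne+G$, where $G\sim\mathcal N(0,\Sigma-\sigma^2ee^\top)$ is independent of $N$. Under $P$, let $N$ be Poisson with mean $\lambda/n$. Under $P'$, let it be Poisson with mean $\rho\lambda/n$. The covariances are $\Sigma$ and $\Sigma'$. The means $\mu$ and $\mu'$ satisfy
$$
\|\mu'-\mu\|=(\rho-1)\sigma\sqrt{\frac\lambda n}=\mathcal L(R)\,\sigma\,\frac{\sqrt U-\kappa}{\sqrt n}\ge\mathcal L(R)\,\sigma\sqrt{\frac Un}-\frac{2R\sigma}{\sqrt n}. \tag{12}
$$

Since $G\perp e$, each count $N_i$ is determined by $X_i$. The log-likelihood ratio of the sample is
$$
\Lambda=\log\frac{dP'^{\otimes n}}{dP^{\otimes n}}=\Big(\sum_iN_i\Big)\log\rho-(\rho-1)\lambda .
$$
Under $P'$ it has mean $\lambda h(\rho)$ and standard deviation $\kappa\sqrt{\lambda h(\rho)}$. The mean plus two standard deviations equals $U-\kappa^2$.

Consider the event
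$$
E=\{\|\hat\mu-\mu'\|\le r_0\}\cap\{\Lambda\le U-\kappa^2\}.
$$
By the hypothesis and Chebyshev's inequality, $E$ has probability at least $1/4$ under $P'$. Changing measure, its probability under $P$ is at least $\frac14e^{-U+\kappa^2}>\delta$. Independent randomness of the estimator does not change the likelihood ratio. On $E$ we have $\|\hat\mu-\mu\|\ge\|\mu'-\mu\|-r_0$, and (12) completes the proof. $\square$

### D.2 Proof of Corollary 4.3

Run Algorithm 1 with input $(1+\eta)\bar\sigma$. By Theorem 4.1 and the monotonicity of $\mathcal L$, the constant $(1+\eta)\mathcal L((1+\eta)R)$ is attainable. It tends to $\mathcal L(R)$ as $\eta\to0$.

Conversely, let $L$ be attainable in some dimension, with constants $C$ and $c$. Fix $\delta<1/4$ and take $n\ge c^{-1}\log(1/\delta)$. Let $\Sigma$ have rank one, with $\sigma=\bar\sigma/R$. The guarantee at level $1/2$ verifies the hypothesis of Theorem 4.2 with $r_0=(L+C)\bar\sigma/\sqrt n$.

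The event in Theorem 4.2 has probability greater than $\delta$, so it intersects the event in (1). Hence
$$
\mathcal L(R)\sqrt{\log(1/(4\delta))}-(2+L+C)R\le L\sqrt{\log(1/\delta)}+C .
$$
Letting $\delta\to0$ gives $L\ge\mathcal L(R)$. $\square$

## Appendix E: Proof of Theorem 4.4

**Part (a).** Let $K=\min\{R,e^{u/(144k)-1}\}$. Then $K>1$ and $u/\log(eK)\ge144k$.

Apply Theorem 4.2 with ratio $K$, with $\sigma=\bar\sigma/K$, $r_0=\bar\sigma\sqrt{k/n}$ and $\delta=e^{-u}$. Its hypothesis holds because $Q(1)\le\sqrt k$ and $e^{-1}<1/2$. Using (2) and $u-\log4\ge u/2$,
$$
Q(u)\ge\frac K2\sqrt{\frac u{\log(eK)}}-3K\sqrt k\ge\frac K4\sqrt{\frac u{\log(eK)}} .
$$
If $K<R$, the last expression equals $3\sqrt k\,e^{u/(144k)-1}$, which is at least $\Psi_k(u/144)$. If $K=R$, then $k\le u/(144\log(eR))$, and so
$$
\Psi_k(u/144)\le\frac{\sqrt2\,R}{12}\sqrt{\frac u{\log(eR)}}\le Q(u).
$$

**Part (b).** Let $\hat\mu$ be the output of Algorithm 1 with input $2\bar\sigma$. Let $\tilde\mu$ be a median of the means of $k$ disjoint blocks of size $\lfloor n/k\rfloor$. The estimator is the projection of $\tilde\mu$ onto the interval
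$$
\mathcal I=\big[\hat\mu-430\,\bar\sigma\sqrt{k/n},\ \hat\mu+430\,\bar\sigma\sqrt{k/n}\big].
$$
Put $K=\bar\sigma/\sigma\in[1,R]$ and $u'=2u$. By Theorem 4.1 with $\eta=1$ and by (2), with probability at least $1-e^{-u'}$,
$$
|\hat\mu-\mu|\le152\,\mathcal L(2K)\,\sigma\sqrt{\frac{u'}n}\le430\,\bar\sigma\sqrt{\frac{u'}{n\log(eK)}}. \tag{13}
$$

Each block mean has variance at most $2k\sigma^2/n$. By Chebyshev's inequality, it deviates from $\mu$ by more than $\sigma\sqrt{8k/n}\,e^{u'/k}$ with probability at most $p=\frac14e^{-2u'/k}$. At least half of the blocks do so with probability at most $2^kp^{k/2}=e^{-u'}$. Hence, with probability at least $1-e^{-u'}$,
$$
|\tilde\mu-\mu|\le\sigma\sqrt{8k/n}\,e^{u'/k}. \tag{14}
$$

Both (13) and (14) hold with probability at least $1-2e^{-2u}\ge1-e^{-u}$. On this event, let $T$ be the error of the projected estimator divided by $\sigma/\sqrt n$. The estimator lies in $\mathcal I$, so
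$$
T\le430K\left(\sqrt k+\sqrt{\frac{u'}{\log(eK)}}\right). \tag{15}
$$
The right side increases with $K$. For finite $R$ it is therefore at most $610R\sqrt{k+4u/\log(eR)}$.

It remains to show that $T\le610\sqrt k\,e^{4u/k}$.

- If $u'\le k\log(eK)$, then $\mu\in\mathcal I$ by (13). Projection cannot increase the error, and (14) gives $T\le\sqrt{8k}\,e^{2u/k}$.
- If $u'>k\log(eK)$, then $K\le e^{u'/k}$ and $u'/k>1$. By (15), $T\le430\sqrt k\,e^{u'/k}(1+\sqrt{u'/k})\le430\sqrt k\,e^{4u/k}$.

Thus $T\le610\,\Psi_k(4u)$. $\square$
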